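# The Limit of Cost-Oblivious Primal–Dual Algorithms for the Covering 0–1 Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract:** Takazawa, Mizuno and Kitahara (2019) used the primal–dual method to approximate covering 0–1 integer programs within $f-\frac{f-1}{m}$, where $m\ge2$ is the number of rows and $f\ge 2$ bounds the number of non-zero entries in a row. We determine how far below $f$ the method can go when it is deterministic and *cost-oblivious*, meaning that the valid inequality used in each step depends only on the constraints and the items chosen so far. With arbitrary valid inequalities, arbitrary final deletion of items and unlimited time, the best ratio is
$$f-\Theta\big(\min\{f^{3/2}m^{-1/2},\ fm^{-1/3}\}\big).$$
We find the leading constant when both $f$ and $m$ tend to infinity. We also show that the algorithm of Takazawa et al., which adds a cost-dependent enumeration, has worst-case ratio $f-\Theta(\min\{f^2/m,\ f/\sqrt m\})$ when ties are broken by index.

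**Key words:** *covering integer program, primal–dual method, local ratio, valid inequalities, lower bounds*

**Mathematics Subject Classification:** *90C27, 68W25*

## 1 Introduction

Given non-negative data, rows $M$ and items $N=\{1,\dots,n\}$, the covering 0–1 integer program is

$$\text{CIP}\ \left|\ \begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}u_{ij}x_j\ge d_i,&i\in M,\\ &x_j\in\{0,1\},&j\in N.\end{array}\right.\tag{1.1}$$

We consider instances with at most $m$ rows and at most $f$ non-zero entries per row.

Rounding a strengthened LP gives the ratios $f$ (Carr et al. 2000) and $O(\log m)$ (Kolliopoulos and Young 2005; Chekuri and Quanrud 2019). For fixed $f$ and $\epsilon>0$, the ratio $f-\epsilon$ is hard under the unique games conjecture (Khot and Regev 2008), a proof of which has been announced (OpenAI 2026). Karthik and Minzer (2026) prove this NP-hardness directly for $f\ge4$. Savings that vanish as $m$ grows remain possible. For set cover they have been obtained by SDP rounding (Halperin 2002) and LP rounding (Saket and Sviridenko 2012).

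The primal–dual method avoids solving a relaxation. It gives the ratio $f$ for set cover (Bar-Yehuda and Even 1981), $2$ for a single row (Carnes and Shmoys 2015), and $f$ for CIP by the algorithm PD of Fujito (2004). Each of these algorithms repeatedly picks a valid inequality without looking at the costs, and raises its dual variable until an item is paid for. Bertsimas and Teo (1998) formulated this scheme for arbitrary valid inequalities and bounded its ratio by a quantity called their *strength*. Bar-Yehuda and Rawitz (2005) proved it equivalent to the local ratio technique. Takazawa, Mizuno and Kitahara (2019) combined PD with an enumeration of the two most expensive items of an optimal solution and reached $f-\frac{f-1}{m}$.

The closest lower bounds we know are a logarithmic bound for set cover in the stack model of Borodin, Cashman and Magen (2011), and the bound $2-o(1)$ for priority algorithms for weighted vertex cover (Davis and Impagliazzo 2009). Those models may use the costs but see the instance only locally. They are incomparable with ours, in which the whole constraint matrix is available.

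**Table 1: Approximation ratios for CIP**

| Method | Ratio |
|---|---|
| LP rounding | $O(\log m)$ (Kolliopoulos and Young 2005) |
| PD | at most $f$ (Fujito 2004) |
| PD with two items enumerated, $m\ge2$ | at most $f-\frac{f-1}{m}$ (Takazawa et al. 2019) |
| The same, with ties broken by index | $f-\Theta(\min\{f^2/m,\ f/\sqrt m\})$ (**this paper**) |
| Best oblivious algorithm without deletion, $f=2$ | exactly $2-1/m$ (**this paper**) |
| Best oblivious algorithm | $f-\Theta(\min\{f^{3/2}m^{-1/2},\ fm^{-1/3}\})$ (**this paper**) |

### Contribution

Let $\rho(f,m)$ be the best ratio of a deterministic cost-oblivious primal–dual algorithm, as defined in Section 2. Put
$$\Gamma(f,m)=\min_{b\in\{1,2,\dots\}}\left\{b-1+\sqrt{\frac{f^3}{bm}}\right\}.\tag{1.2}$$
Theorem 2.5 shows that $f-\rho(f,m)$ always has the order of $\Gamma(f,m)$, and is asymptotic to it when $f,m\to\infty$. In that limit,
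$$f-\rho(f,m)\sim\frac{f^{3/2}}{\sqrt m}\ \text{ if } m\ge f^3,\qquad f-\rho(f,m)\sim\frac{3f}{(4m)^{1/3}}\ \text{ if } m=o(f^3).$$
Thus every oblivious algorithm has ratio at least $(1-o(1))f$ as $m\to\infty$, however large $f$ is compared with $m$. Even for two rows the ratio is at least about $f/4$, although one row allows the ratio $2$. A saving of the optimal order is achieved in $O(mn^2)$ arithmetic operations.

Three further results concern the approach of Takazawa et al.

- For $f=2$, their ratio is exactly optimal among oblivious algorithms that delete no item (Theorem 2.7).
- For fixed $f$, an additive error of a constant times the largest cost, as in their Lemma 2.1, does not allow an oblivious algorithm to save more than $O(m^{-1/2})$ (Theorem 2.6).
- With ties broken by index, their algorithm saves $\Theta(\min\{f,\sqrt m\})$ times as much as they proved. Theorem 4.2 gives the order of the saving for every enumeration depth up to $m$.

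The lower bounds need no complexity assumption, but they apply only to the stated classes of algorithms. They do not cover randomized or cost-dependent choices of inequalities, or enumeration combined with a rule other than PD. Section 4 ends with a small non-oblivious change to PD that has logarithmic ratio.

### Notation and Assumption

We call $\Sigma=(U,d)$ a *system*. We assume that $f\ge2$, that $\Sigma$ is feasible, and that it has at least one row, with $d_i>0$ in every row. Claims of polynomial time refer to rational data.

A *solution* is a set of items that satisfies all rows. It is *minimal* if no proper subset is a solution. We write $w(X)=\sum_{j\in X}w_j$, $c_{\max}=\max_jc_j$, and $OPT(c)$ for the least cost of a solution. For $S\subseteq N$, let
$$d_i(S)=d_i-\sum_{j\in S}u_{ij},\qquad M(S)=\{i\in M\mid d_i(S)>0\}.$$
The *residual system* $\Sigma/S$ has items $N\setminus S$, rows $M(S)$ and demands $d_i(S)$. It obeys the same bounds $f$ and $m$.

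A vector $w\ge0$ is *valid* for $\Sigma$ if $w(X)\ge1$ for every solution $X$. Its *strength* is the maximum of $w(X)$ over minimal solutions. Let $s(\Sigma)$ be the least strength of a valid vector.

Finally, put $Q=f^3/m$ and $\Gamma=\Gamma(f,m)$. Taking $b=1$ and $b=\lceil Q^{1/3}\rceil$ in (1.2) gives
$$\Gamma\le\min\{Q^{1/2},\,2Q^{1/3}\}.\tag{1.3}$$
Also, $\Gamma=Q^{1/2}$ for $Q\le1$, and $\Gamma\sim3(Q/4)^{1/3}$ as $Q\to\infty$.

## 2 Main Theorem

We proceed in three steps.

1. We state that every system has a valid vector of small strength (Lemma 2.1).
2. We show that strength determines the best ratio of an oblivious algorithm.
3. We construct systems in which every valid vector has large strength.

The first lemma is proved in Section 3.

**Lemma 2.1.** *Every system with at most $m$ rows and at most $f$ non-zero entries per row has a valid vector of strength at most $f-g$ in each of the following cases.*

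*(a) $g=\frac1{20}\min\{Q^{1/2},Q^{1/3}\}$. Once the rows are sorted, the vector can be found in $O(mn)$ operations.*

*(b) $0<g\le(1-20m^{-1/6})(1-1/f)^{3/2}\,\Gamma$. For rational $g$, the vector can be found in polynomial time.*

We study the following scheme.

**The primal–dual scheme**

**Input:** A system $\Sigma$ and costs $c$.

**Step 0:** Start with an empty list of items and set $\bar c=c$.

**Step 1:** Let $S$ be the set of listed items. If $S$ is a solution, go to Step 3. Otherwise choose a vector $w$ that is valid for $\Sigma/S$, and extend it by zeros on $S$.

**Step 2:** Let $\lambda=\min\{\bar c_j/w_j\mid w_j>0\}$. Append a minimizing item to the list, replace $\bar c$ by $\bar c-\lambda w$, and return to Step 1.

**Step 3:** Output a solution contained in $S$.

An algorithm of this form is *cost-oblivious*, or *oblivious* for short, if $w$ is a function of $\Sigma$ and the current list. Tie-breaking and Step 3 may use the costs, and running time is unrestricted. We define $\rho(f,m)$ as the infimum of the ratios that such algorithms guarantee on all instances with the bounds $f$ and $m$.

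For example, PD outputs the whole list and uses
$$w_j=\frac1{|M(S)|}\sum_{i\in M(S)}\min\left\{\frac{u_{ij}}{d_i(S)},1\right\}\qquad(j\notin S).\tag{2.1}$$

Let $w^t$ and $\lambda_t$ be the vector and the step length in iteration $t$. Each $w^t$ is valid for $\Sigma$, and $c\ge\sum_t\lambda_tw^t$ with equality on the listed items. Hence the output $X$ satisfies
$$c(X)=\sum_t\lambda_tw^t(X),\qquad\sum_t\lambda_t\le OPT(c).\tag{2.2}$$

Fix an oblivious algorithm and a system. A list $(j_1,\dots,j_T)$ is a *branch* if, for each $t$, the vector $w^t$ chosen after $(j_1,\dots,j_{t-1})$ is positive at $j_t$. The branch is *complete* if its items form a solution.

**Lemma 2.2.** *(a) For a complete branch and any $\lambda_1,\dots,\lambda_T\ge0$, the vector $\sum_t\lambda_tw^t$ is a limit of positive cost vectors on which the algorithm follows this branch without ties.*

*(b) Every branch contained in a minimal solution $X$ extends to a complete branch with item set $X$. On this branch the output is $X$.*

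*Proof.* (a) Let $J$ be the item set of the branch. For $\eta>0$, take
$$c=\sum_t(\lambda_t+\eta)w^t+\eta\mathbf 1_{N\setminus J}.$$
Subtracting the first $t$ terms leaves zero on $j_1,\dots,j_t$, because later vectors vanish there. It leaves a positive amount on every other item. By induction, iteration $t$ has length $\lambda_t+\eta$ and the unique minimizer $j_t$. Now let $\eta\to0$.

(b) Suppose the listed set $S$ is a proper subset of $X$. Then $S$ is not a solution, and the next vector satisfies $w(X\setminus S)\ge1$. So the branch extends by an item of $X$. Once $S=X$, minimality leaves Step 3 no choice. □

The upper bound in the next lemma is the argument of Bertsimas and Teo (1998).

**Lemma 2.3.** *We have $\rho(f,m)=\sup_\Sigma s(\Sigma)$, where $\Sigma$ ranges over the systems with the bounds $f$ and $m$.*

*Proof.* Suppose an oblivious algorithm has ratio $\alpha$, and let $w^1$ be its first vector on $\Sigma$. For any minimal solution $X$, apply Lemma 2.2 with $\lambda_1=1$ and all other $\lambda_t=0$. In the limit we get $w^1(X)\le\alpha\,OPT(w^1)$. Thus $w^1/OPT(w^1)$ is valid and has strength at most $\alpha$.

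Conversely, suppose Step 1 always chooses a vector of strength at most $\alpha$ for $\Sigma/S$. In Step 3, scan the list backwards and delete each item whose removal leaves a solution. Let $X$ be the output, and let $S$ be the listed set before iteration $t$. When an item of $X\setminus S$ was scanned, the current set contained $X\cup S$, and the item could not be removed. So $X\setminus S$ is a minimal solution of $\Sigma/S$, and $w^t(X)\le\alpha$. By (2.2), the ratio is at most $\alpha$. □

We now give the hard systems.

**Lemma 2.4.** *Let $p\ge2$, $h\ge2$ and $b\ge1$ be integers. There are systems with $s(\Sigma)\ge h-h/p$ of each of the following types.*

*(I) There are $ph\lceil(p-1)/b\rceil$ rows, each with at most $h+b-1$ non-zero entries.*

*(II) There are $p\lceil(p-1)h/b\rceil$ rows, each with at most $h+b$ non-zero entries.*

*Proof.* Take $p$ disjoint groups $G_1,\dots,G_p$, each containing one item of each of $h$ colors. For every $i$, partition $X_i=N\setminus G_i$ into as few blocks of size at most $b$ as possible. In type I, each block is required to have a single color. For every $i$ and every block $B$ of $X_i$, include the row
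$$|B|\sum_{j\in D}x_j+\sum_{j\in B}x_j\ge|B|.\tag{2.3}$$
In type II, $D=G_i$. In type I, $D$ is $G_i$ without the item that has the color of $B$. The row asks for one item of $D$ or for all of $B$. The stated counts follow.

Each color class is a solution, since in every row it meets $D$ or contains $B$. Hence every valid $w$ has $w(N)\ge h$.

Each $X_i$ is also a solution. It contains $D$ in the rows of the other groups, and it contains $B$ in the rows of group $i$. The latter rows hold with equality, and their blocks cover $X_i$, so $X_i$ is minimal. For the group of least weight,
$$w(X_i)\ge(1-1/p)\,w(N)\ge h-h/p.\qquad\square$$

Type I with $b=1$ is a set cover system. For $h=2$ it is vertex cover in the crown graph, a familiar example with small maximal independent sets.

Type II with $p=2$ and $h=b=\lfloor f/2\rfloor$ has only two rows. It gives
$$\rho(f,2)\ge\tfrac12\lfloor f/2\rfloor\qquad(f\ge4).$$

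**Theorem 2.5.** *For all $f\ge2$ and $m\ge1$, the best ratio of a deterministic oblivious algorithm satisfies*
$$f-\rho(f,m)=\Theta\big(\min\{f^{3/2}m^{-1/2},\ fm^{-1/3}\}\big),\tag{2.4}$$
*with absolute constants. A saving of this order is attained in $O(mn^2)$ arithmetic operations. Moreover, as $m\to\infty$, uniformly in $f$,*
$$(1-o(1))\left(1-\frac1f\right)^{3/2}\Gamma\ \le\ f-\rho(f,m)\ \le\ (1+o(1))\,\Gamma.\tag{2.5}$$

*Proof.* Both lower bounds on $f-\rho$ follow from Lemmas 2.1 and 2.3. The rows need to be sorted only once and there are at most $n$ iterations, which gives the running time.

For the upper bound in (2.5), let $m$ be large, let $b$ attain the minimum in (1.2), and put $z=\sqrt{bm/f}$. Then $\Gamma=b-1+f/z$. By (1.3),
$$z\ge m^{1/3}/2,\qquad b-1\le2fm^{-1/3}.$$
These bounds ensure that $p,h\ge2$ and $p=(1-o(1))z$ in both cases below.

If $b\le\sqrt z$, use type I with $h=f-b+1$ and $p=\lfloor z\rfloor-b$. The number of rows is at most $pf(p+b)/b\le fz^2/b=m$. Lemmas 2.3 and 2.4 give
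$$f-\rho\le b-1+f/p=(1+o(1))\Gamma.$$

If $b>\sqrt z$, use type II with $h=f-b$ and $p=\lfloor z\rfloor$. The number of rows is at most $p((p-1)h+b)/b\le fp^2/b\le m$. Now $b=(1+o(1))(b-1)$, so
$$f-\rho\le b+f/p=(1+o(1))\Gamma.$$

This proves (2.5). With (1.3), it also proves the upper bound in (2.4) when $m$ exceeds an absolute constant. For the remaining $m$, the minimum in (2.4) is $\Omega(f)$, and $f-\rho\le f$ suffices. □

For fixed $f$, the two sides of (2.5) differ by the factor $(1-1/f)^{3/2}$. We do not determine the leading constant in that case.

Takazawa et al. use PD through a guarantee with an additive term $c_{\max}$, which their enumeration then absorbs. For fixed $f$, such a term does not change the order of the best saving.

**Theorem 2.6.** *Let $m\ge4f$, $p=\lfloor\sqrt{m/f}\rfloor$ and $\alpha,\beta\ge0$. If a deterministic oblivious algorithm always returns a solution of cost at most $\alpha\,OPT(c)+\beta c_{\max}$, then*
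$$\alpha\ge f-\frac{f(f+\beta)}{p-1}.$$

*Proof.* Use type I with $b=1$ and $h=f$, which has at most $m$ rows. A set that misses two groups violates a row. So we can run the algorithm on unit costs until the list first meets $p-1$ groups. The list is then a branch contained in some $X_i$.

Let $c^0=\sum_t\lambda_tw^t$ be the vector subtracted so far. Its entries are at most $1$, and equal $1$ on the listed items. Thus $W=c^0(N)\ge p-1$. The color classes show that $OPT(c^0)\le W/f$.

Extend the branch to $X_i$, and apply Lemma 2.2 with $\lambda_t=0$ in the added iterations. In the limit,
$$W-f\le c^0(X_i)\le\alpha W/f+\beta.$$
Hence $f-\alpha\le f(f+\beta)/W$. □

PD deletes nothing in Step 3. For $f=2$, this restriction lowers the best saving from $\Theta(m^{-1/2})$ to exactly $1/m$.

**Theorem 2.7.** *For $f=2$, the best ratio of a deterministic oblivious algorithm that outputs its whole list is $2-1/m$.*

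*Proof.* Consider the star $x_0+x_j\ge1$ $(j=1,\dots,m)$, with center $0$ and leaf set $L$. Here $OPT(w)=\min\{w_0,w(L)\}$. Suppose the ratio is $\alpha<2$. By Lemma 2.2(a), every complete branch with item set $J$ satisfies
$$w^t(J)\le\alpha\,OPT(w^t)\quad\text{for all }t.\tag{2.6}$$

After any incomplete branch, validity makes the next vector $w$ positive at the center and at some unlisted leaf. We claim that it is positive at every unlisted leaf, and use induction on their number. The case of one leaf is clear. Otherwise, suppose $w_\ell=0$ for an unlisted leaf $\ell$. Append a leaf of positive weight. By induction, we can then append all remaining leaves except $\ell$, and finally the center. This gives $w(J)=w_0+w(L)\ge2\,OPT(w)>0$, contradicting (2.6).

By the claim, some complete branch omits only a leaf of least $w^1$-weight. For that branch,
$$w^1(J)\ge w^1_0+(1-1/m)\,w^1(L)\ge(2-1/m)\,OPT(w^1).$$
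Thus $\alpha\ge2-1/m$.

For the matching algorithm, use $x_j\ge1$ whenever a residual row forces an item $j$. Otherwise every residual row is equivalent to some $x_j+x_{j'}\ge1$, and we use the average of these inequalities. A row that becomes satisfied in the last iteration receives just one of its two items. So the output $J$ has $w^t(J)\le2-1/m$ for every $t$, and (2.2) applies. □

## 3 Inequalities of Small Strength and Proof of Lemma 2.1

Let $N_i$ be the support of row $i$, sorted by non-increasing coefficient. Let $C_i$ be the shortest prefix with $\sum_{j\notin C_i}u_{ij}<d_i$. Every solution meets $C_i$. Put $b_i=f+1-|C_i|\ge1$.

A row is *critical* for a minimal solution $X$ if it is violated after some item of $X$ is deleted. Every minimal solution has a critical row.

**Lemma 3.1.** *Let $X$ be a minimal solution. Then $|X|\le\sum_{i\text{ critical}}b_i$, and every critical row satisfies $|C_i\setminus X|\ge f+1-2b_i$.*

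*Proof.* By the choice of $C_i$, the $|N_i|-|C_i|+1\le b_i$ smallest non-zero coefficients of row $i$ sum to at least $d_i$. So any $b_i$ items of $N_i$ satisfy the row. A critical row therefore has $|X\cap N_i|\le b_i$, which gives the second claim. The first follows because each item of $X$ lies in the support of a critical row. □

If some $|C_i|\le f-g$, the vector $\mathbf 1_{C_i}$ proves Lemma 2.1. We may therefore assume that
$$\theta_i:=|C_i|-(f-g)=g+1-b_i\in(0,g]\qquad\text{for all }i.$$
By Lemma 3.1, every critical row then has
$$|C_i\setminus X|\ge a:=f-1-2g.\tag{3.1}$$
For any probability vector $y$ on the rows, $w=\sum_iy_i\mathbf 1_{C_i}$ is valid. Both parts of the lemma use a vector of this form.

*Proof of Lemma 2.1(a).* Here $g\le f/20$, so $a\ge2f/5$.

Start with $V=\emptyset$ and scan the rows. Whenever $|C_i\setminus V|\ge f/5$, select row $i$ and add $C_i$ to $V$. The first row is always selected. If $p$ rows are selected in total, then $|V|\ge pf/5$, and every $C_i$ has fewer than $f/5$ items outside the final $V$.

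Let $y$ be the average of the uniform distribution on the selected rows and the uniform distribution on all rows. A minimal solution $X$ has at least $|X|/(g+1)$ critical rows. Hence
$$f-w(X)\ge\sum_iy_i|C_i\setminus X|\ge\frac{|V\setminus X|}{2p}+\frac{f|X|}{5m(g+1)}.\tag{3.2}$$

If $|V\setminus X|\ge|V|/2$, the first term is at least $f/20\ge g$. Otherwise $|X|\ge pf/10$. Applying (3.1) to one critical row also gives $|V\setminus X|\ge f/5$. So the right side of (3.2) is at least
$$\frac f{10p}+\frac{pf^2}{50m(g+1)}\ge\sqrt{\frac Q{125(g+1)}}\ge g.$$
The last step uses $g^3+g^2\le Q/8000+Q/400$. Finding the sets $C_i$, scanning them and forming $w$ take $O(mn)$ operations. □

To obtain the leading constant, we choose $y$ by a minimax argument.

*Proof of Lemma 2.1(b).* Put $\tau=m^{-1/6}$. The hypothesis implies $\tau<1/20$, and (1.3) gives $g\le2f\tau^2$. Therefore
$$a':=a-g/\tau\ge f-1-6f\tau\ge(f-1)(1-12\tau)>0.\tag{3.3}$$

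We describe a minimal solution $X$ by the vector $v=\mathbf 1_{N\setminus X}$ of the items it omits. Then
$$w(X)=f-g+\sum_ly_l\big(\theta_l-v(C_l)\big).\tag{3.4}$$
Define $R(v)=\sum_lv(C_l)/\theta_l$ and, for each row $i$, the polytope
$$P_i=\Big\{v\in[0,1]^N\ \Big|\ v(C_i)\ge a,\ \ a\sum_{j\in N}(1-v_j)\le b_i\theta_iR(v)\Big\}.$$
The vector $\mathbf 1_{N\setminus X}$ lies in $P_i$ when $i$ maximizes $b_i\theta_i$ among the critical rows of $X$. Indeed, (3.1) is the first condition, and
$$a|X|\le\sum_{l\text{ critical}}ab_l\le b_i\theta_i\sum_{l\text{ critical}}\frac a{\theta_l}\le b_i\theta_iR(v).$$

By (3.4), it suffices to find a probability vector $y$ with
$$\sum_ly_l\big(\theta_l-v(C_l)\big)\le0\qquad\text{for all }v\in\textstyle\bigcup_iP_i.\tag{3.5}$$
Dualizing the maximization over each non-empty $P_i$ turns (3.5) into a linear system of polynomial size. So only the existence of $y$ remains to be proved.

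Suppose there is no such $y$. By the minimax theorem, some $q$ in the convex hull of $\bigcup_iP_i$ has $q(C_l)<\theta_l$ for every $l$. Write $q=\mathbb E[v]$, where $(i,v)$ is a finitely supported random pair with $v\in P_i$. Define
$$V=\{j\mid0<q_j\le\tau\},\qquad Z=\sum_{j\in V}\frac{v_j}{q_j},\qquad Y=\sum_{j\in V}(1-v_j).$$
Then
$$\mathbb E[R(v)]\le m,\qquad\mathbb E[Z]=|V|,\qquad\mathbb E[Y]\ge(1-\tau)|V|.\tag{3.6}$$

Consider an outcome $(i,v)$ of positive probability. Since $q(C_i)<g$, at most $g/\tau$ items of $C_i$ have $q_j>\tau$. Items with $q_j=0$ have $v_j=0$. Thus $v(C_i\cap V)\ge a'$, and in particular $V\ne\emptyset$. The Cauchy–Schwarz inequality gives
$$a'^2\le\Big(\sum_{j\in C_i\cap V}\frac{v_j}{q_j}\Big)\Big(\sum_{j\in C_i\cap V}v_jq_j\Big)\le Z\theta_i.$$
The second condition in $P_i$ gives $R(v)\ge a'Y/(b_i\theta_i)$. With $\mu=\max_lb_l\theta_l^2$, every outcome therefore satisfies
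$$R(v)\,Z\ge a'^3\,Y/\mu.$$

Since $0\le Y\le|V|$, we have $\sqrt Y\ge Y/\sqrt{|V|}$. By Cauchy–Schwarz again and (3.6),
$$\sqrt{m|V|}\ge\mathbb E\sqrt{R(v)Z}\ge\sqrt{a'^3/\mu}\;\mathbb E\sqrt Y\ge(1-\tau)\sqrt{a'^3|V|/\mu}.$$
Hence a row $l$ attaining $\mu$ satisfies
$$\theta_l\ge\kappa\sqrt{\frac{f^3}{b_lm}},\qquad\text{where }\kappa=(1-\tau)(a'/f)^{3/2}\le1.$$
It follows that $g=b_l-1+\theta_l\ge\kappa\Gamma$. But (3.3) gives $\kappa\ge(1-19\tau)(1-1/f)^{3/2}$, contradicting the hypothesis on $g$. □

## 4 Two Cost-Dependent Variants of PD

Let $\mathrm{TMK}_k$ denote the algorithm of Takazawa et al. with enumeration depth $k$. For each set $A$ of at most $k$ items, it takes $A$ and discards all other items that cost more than the cheapest item of $A$. If the remaining problem is feasible, it completes the solution by PD. It returns the best solution found.

This algorithm is not oblivious, so it needs its own analysis. We first prove a trade-off between the multiplicative and additive errors of PD.

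**Lemma 4.1.** *For every $0\le\gamma\le f$, the output $X$ of PD satisfies*
$$c(X)\le(f-\gamma)\,OPT(c)+\frac{\gamma(\gamma+2)m}{f}\,c_{\max}.$$

*Proof.* Fix an iteration $t$ with listed set $S$, and put $r_t=|X\setminus S|$. For $i\in M(S)$, let $p_i\ge1$ count the items of $X\setminus S$ that have $u_{ij}>0$ and are listed while row $i$ is still unsatisfied. Every item has positive weight when it is listed, so $\sum_ip_i\ge r_t$.

Consider the sum $\sum_{j\in X\setminus S}\min\{u_{ij}/d_i(S),1\}$. The first $p_i-1$ counted items contribute less than $1$ in total. The other items of the row contribute at most $f-p_i+1$. Averaging over $M(S)$ gives
$$w^t(X)\le\min\{f,\ f+2-r_t/m\}.$$

Call iteration $t$ *late* if $r_t<(\gamma+2)m$. All other iterations have $w^t(X)\le f-\gamma$. Let $\Lambda=\sum_{t\text{ late}}\lambda_tw^t(X)$. The late iterations contribute to the costs of fewer than $(\gamma+2)m$ items of $X$. Thus
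$$\Lambda\le f\sum_{t\text{ late}}\lambda_t\qquad\text{and}\qquad\Lambda\le(\gamma+2)m\,c_{\max}.$$
Combine these bounds with weights $1-\gamma/f$ and $\gamma/f$, and apply (2.2). □

**Theorem 4.2.** *Let $f\ge2$, $1\le k\le m$ and $\delta=\min\{kf^2/m,\ f\sqrt{k/m}\}$. With any tie-breaking, $\mathrm{TMK}_k$ has ratio at most $f-\delta/7$. If PD breaks ties by smallest index, the worst-case ratio is at least $f-6\delta$.*

*Proof.* For the upper bound we use the enumeration argument of Takazawa et al. An optimal solution with at most $k$ items is found directly. Otherwise let $A$ consist of the $k$ most expensive items of an optimal solution. The subproblem has optimum $OPT(c)-c(A)$ and largest cost at most $c(A)/k$. By Lemma 4.1 with $\gamma=\delta/7$, the output costs at most
$$(f-\gamma)\,OPT(c)+\left(1-f+\gamma+\frac{\gamma(\gamma+2)m}{fk}\right)c(A).$$
The bracket is at most $1-f+(\frac17+\frac1{49}+\frac27)f$, which is negative for $f\ge2$.

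For the lower bound we distinguish two cases.

*Case 1: $m\ge kf^2$, so $\delta=kf^2/m$.* Let $n$ be the largest multiple of $f$ not exceeding $m$. Then $n\ge kf^2$ and $n\ge m/2$. Take unit costs and the $n$ rows
$$x_j+x_{j+1}+\dots+x_{j+f-1}\ge1,$$
with indices modulo $n$. The optimum is $n/f$, and no choice of $A$ discards an item.

Fix $A$, and call an item *far* if none of its rows meets $A$. At most $k(2f-1)<n$ items are not far. The far items are exactly those lying in $f$ rows of the subproblem. So the first iteration reduces exactly their costs to zero.

PD then lists far items in increasing order, with zero step lengths, as long as one of them lies in an unsatisfied row. A far item $j\le n-f+1$ is not skipped, because the row starting at $j$ contains no smaller index. Every candidate solution thus has at least $n-3kf$ items. The ratio is at least $f-3kf^2/n\ge f-6\delta$.

*Case 2: $m<kf^2$, so $\delta=f\sqrt{k/m}>1$.* Let $r=\lfloor\sqrt{m/k}\rfloor$. Take $kr$ disjoint copies of the following system on $f$ items. It has the row $x_1+\dots+x_f\ge1$, repeated $r-1$ times, and the row
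$$x_1+\dots+x_{f-1}+(f-1)x_f\ge f-1.$$
Item $f$ costs $r$, and each other item costs $r-1+\frac1{f-1}$. In total there are $kr^2\le m$ rows, and the optimum is at most $kr^2$.

Any $A$ misses at least $k(r-1)$ copies. Consider one of them. Its items $1,\dots,f-1$ have the minimum cost, so they are not discarded. If its item $f$ is discarded, all the others must be taken. If not, the weights (2.1) on this copy are proportional to its costs until one of its items is listed. Its reduced costs therefore reach zero together, and PD lists items $1,\dots,f-1$.

Each such copy thus costs at least $(f-1)(r-1)$. Since $r\ge\frac12\sqrt{m/k}$, the ratio is at least
$$(f-1)(1-1/r)^2\ge f-1-2f/r\ge f-5\delta.\qquad\square$$

Comparing Theorems 2.5 and 4.2, $\mathrm{TMK}_k$ with this tie-breaking needs depth $k=\Omega(m^{1/3})$ to match the saving of a single oblivious run with deletion.

Finally, we show that remembering the step lengths is enough to escape the bound of Theorem 2.5. View PD in continuous time. Each unsatisfied row $i$ raises an *offer* $\pi_{ij}$, initially zero, to each unlisted item $j$ at rate $\min\{u_{ij}/d_i(S),1\}$. PD lists an item with positive total rate when its offers sum to $c_j$.

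Modify PD so that only the offers of currently unsatisfied rows are counted. Items are still listed one at a time, and the offers to a listed item stay fixed. Withdrawing offers in this way is the dual-fitting idea behind the greedy algorithms of Chvátal (1979) and Jain et al. (2003).

**Proposition 4.3.** *The modified algorithm has ratio at most $2H_m$, where $H_m=1+\frac12+\dots+\frac1m$.*

*Proof.* Let row $i$ become satisfied at time $t_i$. Charge the cost of each listed item to the offers that were counted when it was listed. At any time before $t_i$, the offers eventually charged to row $i$ grow at total rate at most $2$: the item that completes the row contributes at most $1$, and the earlier ones contribute less than $1$ together. So the output costs at most $2\sum_it_i$.

At all times, $\sum_{i\in M(S)}\pi_{ij}\le c_j$ for every item $j$. The offers of an unsatisfied row to the items of an optimal solution grow at total rate at least $1$. Hence $t\,|M(S)|\le OPT(c)$ at time $t$. The row satisfied $r$-th from last therefore has $t_i\le OPT(c)/r$. Summing over $r$ proves the claim. □

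## References

[1] R. Bar-Yehuda and S. Even, A linear-time approximation algorithm for the weighted vertex cover problem, *J. Algorithms* 2 (1981) 198–203.

[2] R. Bar-Yehuda and D. Rawitz, On the equivalence between the primal-dual schema and the local ratio technique, *SIAM J. Discrete Math.* 19 (2005) 762–797.

[3] D. Bertsimas and C.-P. Teo, From valid inequalities to heuristics: a unified view of primal-dual approximation algorithms in covering problems, *Oper. Res.* 46 (1998) 503–514.

[4] A. Borodin, D. Cashman and A. Magen, How well can primal-dual and local-ratio algorithms perform?, *ACM Trans. Algorithms* 7 (2011), Article 29.

[5] T. Carnes and D.B. Shmoys, Primal-dual schema for capacitated covering problems, *Math. Program.* 153 (2015) 289–308.

[6] R.D. Carr, L. Fleischer, V.J. Leung and C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: *Proc. SODA*, 2000, pp. 106–115.

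[7] C. Chekuri and K. Quanrud, On approximating (sparse) covering integer programs, in: *Proc. SODA*, 2019; arXiv:1807.11538.

[8] V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* 4 (1979) 233–235.

[9] S. Davis and R. Impagliazzo, Models of greedy algorithms for graph problems, *Algorithmica* 54 (2009) 269–317.

[10] T. Fujito, On combinatorial approximation of covering 0–1 integer programs and partial set cover, *J. Comb. Optim.* 8 (2004) 439–452.

[11] E. Halperin, Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs, *SIAM J. Comput.* 31 (2002) 1608–1623.

[12] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V.V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, *J. ACM* 50 (2003) 795–824.

[13] Karthik C. S. and D. Minzer, Improved multilayered PCPs and hypergraph vertex cover, arXiv:2609.06775, 2026.

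[14] S. Khot and O. Regev, Vertex cover might be hard to approximate to within $2-\epsilon$, *J. Comput. System Sci.* 74 (2008) 335–349.

[15] S.G. Kolliopoulos and N.E. Young, Approximation algorithms for covering/packing integer programs, *J. Comput. System Sci.* 71 (2005) 495–505.

[16] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[17] R. Saket and M. Sviridenko, New and improved bounds for the minimum set cover problem, in: *Proc. APPROX-RANDOM*, 2012.

[18] Y. Takazawa, S. Mizuno and T. Kitahara, An improved approximation algorithm for the covering 0–1 integer program, *Pac. J. Optim.* 15 (2019) 195–206.
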